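Claude

*Autonomous unpublished manuscript*

CYBERNETICS AND CONTROL THEORY

# ON THE NUMBER OF STEPS AT WHICH THE DISCRETE MAXIMUM PRINCIPLE FAILS WITHOUT CONVEXITY

A. I. Propoi ⁽¹⁾ proved that the maximum principle is necessary and sufficient for optimality in a stationary linear process with a convex terminal cost and a convex set of control actions. Here that set need not be convex. Take any compact semialgebraic set of actions, almost any system matrix, and a cost whose gradient is Hölder continuous and nondegenerate at the optimum, in a sense defined below. We show that the optimal control then satisfies the **exact** maximum condition at all but $\log^*N+O(1)$ of the $N$ steps, where $\log^*$ is the iterated logarithm. For finite sets of at least two actions and almost all matrices with nonreal leading eigenvalues, this bound is attained up to an additive constant. For convex costs we also give a necessary and sufficient condition that contains Propoi's theorem. If, in addition, the action set is a union of $r$ compact convex sets and nondegeneracy holds on the whole reachable set, this condition involves at most $r^{\log^*N+O(1)}$ solutions of the adjoint system.

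The exact principles of Halkin and Holtzman ⁽²,³⁾ assume convexity or directional convexity. Without such assumptions there are the approximate principles of Gabasov, Kirillova, Mordukhovich and Shvartsman ⁽⁴,⁵⁾, which allow an error at every step and concern a vanishing time increment. The Shapley–Folkman lemma ⁽⁶⁾ and partial relaxations of the horizon ⁽⁷⁾ give nearly optimal controls. Closest to this note is the work of Luo, Echigo and Açıkmeşe ⁽⁸⁾ on controls with a lower bound on their magnitude. They show, in the normal case and after a random perturbation of the eigenvalues, that a solution of the *convexified* problem is inadmissible at no more than $n-1$ steps, where $n$ is the state dimension. Our results concern the optimal controls of the *nonconvex* problem itself, for which we know of no earlier bound of this type. Theorem 3 shows that for them a bound independent of $N$ is false in general.

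The idea of the proof is that the maximum condition can fail only when the adjoint vector is exponentially close to a fixed cone, and that such approaches are very rare. Generic eigenvalues were used in ⁽⁸⁾ to exclude exact degeneracy at many steps; we need a quantitative form of this idea, together with the classical gap argument of Diophantine approximation. Branching is due to Land and Doig ⁽⁹⁾, and confining the search to nearly tied variables is the core idea of Balas and Zemel ⁽¹⁰⁾. Rotation orbits were used to describe extreme points of self-similar sets in ⁽¹¹⁾, among other places.

We study the process

$$x(k+1)=Ax(k)+\varphi(u(k)),\qquad u(k)\in U\qquad(k=0,\dots,N-1),\tag{1}$$

where $x(k)\in\mathbb R^n$, the state $x(0)$ is given, and $A$ is a nonsingular matrix with spectral radius $\rho$. Its transpose is written $A'$.

**Problem 1.** Minimize $J=F(x(N))$ subject to (1).

Put $V=\varphi(U)$ and $D=\operatorname{diam}V$. Let $V(q)$ be the set of maximizers of the scalar product $(q,\cdot)$ on $V$, and let

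$$\Sigma=\{q\in\mathbb R^n:\ V(q)\text{ is not convex}\}.$$

Conditions 1 and 2 below are assumed throughout. Conditions 3 and 4 are assumed only where stated.

1. The set $V$ is nonempty and compact.
2. The function $F$ is continuously differentiable on $\mathbb R^n$.
3. Some nonzero homogeneous polynomial $P$ of degree $d\ge1$ vanishes on $\Sigma$.
4. $|\nabla F(x)-\nabla F(y)|\le L|x-y|^\alpha$ for all $x,y$, where $L>0$ and $0<\alpha\le1$.

Condition 3 holds for every convex $V$, since then $\Sigma$ is empty. It also holds whenever $\operatorname{conv}V$ is semialgebraic, and hence for every semialgebraic $V$. Indeed, $\Sigma$ lies in the cone where the support function of $V$ is not differentiable. This cone is semialgebraic and has measure zero, so a nonzero polynomial vanishes on it, as do all homogeneous components of that polynomial. For a finite $V$ with at least two points we take

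$$P(q)=\prod_{v,w\in V,\ v\ne w}(q,v-w).\tag{2}$$

It is convenient to number the steps starting from the more influential end. Give step $k$ the index $i=N-1-k$ if $\rho\le1$, and $i=k$ if $\rho>1$. Put $v_i=\varphi(u(k))$ and $M_i=A^{N-1-k}$. The terminal state is

$$x(v)=A^Nx(0)+\sum_{i=0}^{N-1}M_iv_i .$$

We identify a control with the sequence $v$ and call it admissible if $v\in V^N$. The reachable set $R_N=x(V^N)$ is compact, so an optimal control exists.

The adjoint system and the maximum condition of ⁽¹⁾ are

$$p(k)=A'p(k+1),\qquad p(N)=-\nabla F(x(N)),\tag{3}$$

$$(p(k+1),\varphi(u(k)))=\max_{u\in U}\,(p(k+1),\varphi(u)).\tag{4}$$

Writing $p=p(N)$, condition (4) becomes $v_i\in V(M_i'p)$.

Fix a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that $|\nabla F(y)-\nabla F(x)|\le\omega(|y-x|)$ for $x\in\operatorname{conv}R_N$ and $y\in\mathbb R^n$. Under condition 4 we take $\omega(t)=Lt^\alpha$. Put

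$$T_i=D\sum_{j=i}^{N-1}\|M_j\|,\qquad \varepsilon_i=2\|M_i\|\,\omega(T_i),\qquad E(p)=\{i:\operatorname{dist}(M_i'p,\Sigma)\le2\varepsilon_i\}.$$

The distance to the empty set is infinite.

To state the criterion, write $V$ as a union of nonempty compact convex *pieces*. Single points may always be used, and a convex $V$ is taken as one piece. A *scheme* is a product $W=W_0\times\dots\times W_{N-1}$ in which $W_i$ is a piece at certain *marked* steps and $W_i=\operatorname{conv}V$ at the others. Its *value* is $J(W)=\min_{w\in W}F(x(w))$. An *extremal* of $W$ is a sequence $w\in W$ such that every $w_i$ maximizes $(M_i'p,\cdot)$ on $W_i$, where $p=-\nabla F(x(w))$.

**Theorem 1.** *(a) Every optimal control satisfies (3), (4) at all steps outside $E(p(N))$.*

*(b) Let $F$ be convex. There is a family $\mathcal W$ of schemes, constructed explicitly below, all of whose extremals are admissible, such that a control is optimal if and only if it is an extremal of a scheme of least value in $\mathcal W$. If $|E(-\nabla F(x))|\le\nu$ for all $x\in R_N$, then each scheme in $\mathcal W$ has at most $\nu$ marked steps. If moreover $V$ has $r$ pieces, then $|\mathcal W|\le r^\nu$.*

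For convex $V$ the sets $E(p)$ are empty and $\mathcal W=\{V^N\}$. Part (b) is then Theorem 2 of ⁽¹⁾.

The main result is a bound on $|E(p)|$. It requires a quantitative form of the condition $p(N)\ne0$. For $\rho<1$, let $\Pi$ be the spectral projector of $A'$ corresponding to the eigenvalues of modulus greater than $\rho^{1+\alpha}$. Put

$$|p|_*=|\Pi p|\quad(\rho<1),\qquad |p|_*=\rho^{-(1+\alpha)N}|(A')^Np|\quad(\rho>1).$$

For $0<\delta\le1$, call a state $x$ **$\delta$-regular** if $|\nabla F(x)|_*\ge\delta L$. For example, let $F(x)=\frac12|x-x^*|^2$ and $\alpha=L=1$, and suppose that all eigenvalues have modulus greater than $\rho^2$, as for a damped planar oscillator. Then $\delta$-regularity just means $|x-x^*|\ge\delta$.

We write $\log^*t$ for the number of times the logarithm must be applied to $t$ to obtain a number at most 1.

**Theorem 2.** *Let $V$ satisfy condition 3. For Lebesgue almost every $A$ and every $\alpha\in(0,1]$ there is a constant $C=C(A,V,\alpha)$ with the following property. Let $N$, $x(0)$ and $\delta\in(0,1]$ be arbitrary, let $F$ satisfy condition 4, and put*

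$$\nu=\log^*N+C\log(2/\delta).\tag{5}$$

*(a) Every optimal control with a $\delta$-regular terminal state satisfies (3), (4) at all but at most $\nu$ steps.*

*(b) If $F$ is convex and all points of $R_N$ are $\delta$-regular, then each scheme in the criterion of Theorem 1(b) has at most $\nu$ marked steps. If $V$ has $r$ pieces, there are at most $r^\nu$ schemes.*

*When the spectrum of $A$ is real, the term $\log^*N$ may be omitted.*

We begin the proof with an auxiliary question: how often can an orbit $B^kq$ come exponentially close to the cone $\{P=0\}$? Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, $x(0)$, $F$, $\delta$ or the initial vector of the orbit.

Almost every real matrix has the form $B=G\Lambda G^{-1}$ with $\Lambda$ block diagonal. Each block is either a number $\pm\rho_j$ or $\rho_j$ times the plane rotation through an angle $\theta_j\in(0,\pi)$, where $\rho_j>0$. Let $Y_j$ be the span of the corresponding columns of $G$. For a plane block with columns $g_j,\tilde g_j$, put

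$$e_j(\psi)=g_j\cos\psi+\tilde g_j\sin\psi,\qquad Z_j=\{\psi\in\mathbb R:P(e_j(\psi))=0\}.$$

Then $Be_j(\psi)=\rho_je_j(\psi+\theta_j)$, and $Z_j$ is $\pi$-periodic. Let $\lambda\in\mathbb C^n$ be the vector of eigenvalues, let $\mathcal M$ be the set of multi-indices of degree $d$ in $n$ variables, and let $m=|\mathcal M|$.

Call $B$ *typical* if it has such a representation for which, with some $c,\tau>0$, the following hold.

(T1) The numbers $\rho_j$ are distinct and different from 1.

(T2) $P$ does not vanish identically on any $Y_j$. In particular, each $Z_j$ is finite modulo $\pi$.

(T3) For each plane block, $\operatorname{dist}(z+l\theta_j,Z_j)\ge cl^{-2}$ for all $z\in Z_j$ and all integers $l\ne0$.

(T4) For all integers $K\ge1$ and $0\le k_1<\dots<k_m\le K$,

$$\bigl|\det(\lambda^{k_i\mu})_{i\le m,\ \mu\in\mathcal M}\bigr|\ \ge\ cK^{-\tau}\max_\sigma\prod_{i=1}^m|\lambda^{k_i\sigma(i)}|,\tag{6}$$

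where $\sigma$ runs over the bijections $\{1,\dots,m\}\to\mathcal M$.

**Lemma 1.** *Almost every matrix is typical.*

**Proof.** There are finitely many patterns of block sizes and signs. For each pattern, the map $(G,\Lambda)\mapsto G\Lambda G^{-1}$ is a submersion where the spectrum is simple. By Fubini's theorem it therefore suffices to verify (T1)–(T4) for almost all $(G,\Lambda)$.

This is clear for (T1) and (T2). The sets $Z_j$ depend only on $G$. For fixed $G$, the angles $\theta_j$ with $\operatorname{dist}(z+l\theta_j,Z_j)<l^{-2}$ for some $z\in Z_j$ have measure $O(l^{-2})$, and the distance vanishes for only countably many angles. The Borel–Cantelli lemma gives (T3).

For (T4), fix $k_1<\dots<k_m\le K$. The determinant is a Laurent polynomial $f$ in the $n$ variables $\rho_j$, $e^{\mathrm i\theta_j}$. It has integer coefficients, at most $m!$ terms, and exponents $O(K)$. Distinct monomials in $\lambda$ give distinct monomials in these variables.

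We first check that cancellation does not affect the maximum in (6). Let $w\in\mathbb R^n$ be such that the numbers $(w,\mu)$, $\mu\in\mathcal M$, are distinct. By the rearrangement inequality, $\sum_ik_i(w,\sigma(i))$ has a unique maximizer $\sigma$, so the monomial of this $\sigma$ does not cancel. Such $w$ are dense. Hence for every $w$, and in particular for $w_l=\log|\lambda_l|$, the maximum is attained at a monomial occurring in $f$. It remains to compare $|f|$ with each monomial occurring in $f$.

Restrict the $\rho_j$ to a bounded interval, let $0<\epsilon\le1$, and select one monomial of $f$. Any other monomial has, in some variable $y$, an exponent $a$ different from that of the selected one. The operator $y\,\partial_y-a$ removes that other monomial, creates no new ones, and multiplies the selected one by a nonzero integer.

With the remaining variables fixed, $f$ either vanishes identically in $y$ or has $O(K)$ roots. Taking the logarithmic derivative gives

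$$|(y\,\partial_y-a)f|\le CK\epsilon^{-1}|f|$$

at distance at least $\epsilon$ from the roots, and thus outside a parameter set of measure at most $CK\epsilon$. After at most $m!$ such operations, only a nonzero integer multiple of the selected monomial remains. Doing this for each monomial shows that $|f|$ is at least $(\epsilon/CK)^{m!}$ times the maximum in (6), outside a set of measure at most $CK\epsilon$.

Take $\epsilon=K^{-m-3}$. The union of the exceptional sets over all tuples with $k_m\le K$ has measure $O(K^{-2})$. By Borel–Cantelli, for almost every $\Lambda$ inequality (6) holds for all large $K$ with $\tau=(m+4)\,m!$. The finitely many remaining determinants are nonzero almost everywhere and are covered by decreasing $c$. The lemma is proved.

**Lemma 2.** *Let $B$ be typical and $0<\zeta<1$. For every $q\ne0$ and $N\ge1$, the set*

$$S=\{k\in\{0,\dots,N\}:\ |P(B^kq)|\le\zeta^k|B^kq|^d\}$$

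*has at most $\log^*N+C$ elements, where $C=C(B,P,\zeta)$. If the spectrum of $B$ is real, it has at most $C$ elements.*

**Proof.** We first show that, for $0\le k_1<\dots<k_m\le K$,

$$\max_i\frac{|P(B^{k_i}q)|}{|B^{k_i}q|^d}\ge cK^{-\tau}.\tag{7}$$

Let $y$ be the coordinate vector of $q$ in a complex eigenbasis closed under conjugation, and let $P_\mu$ be the coefficients of $P$ in that basis. Then

$$P(B^kq)=\sum_{\mu\in\mathcal M} b_\mu\lambda^{k\mu},\qquad b_\mu=P_\mu y^\mu.$$

By (T2), each block has a monomial with $P_\mu\neq0$ that involves only the coordinates of that block. Conjugate coordinates have equal moduli. Therefore

$$H_k:=\max_\mu|b_\mu\lambda^{k\mu}|\ge c|B^kq|^d.$$

Suppose that $|P(B^{k_i}q)|\le\epsilon H_{k_i}$ for all $i$, where $\epsilon\le1$. In row $i$ of the matrix $(\lambda^{k_i\mu})$, take an entry at which $H_{k_i}$ is attained. Multiplying it by a suitable complex number within $\epsilon$ of 1 makes the row annihilate the nonzero vector $(b_\mu)$. The new determinant is zero, and it differs from the old one by at most $m!((1+\epsilon)^m-1)$ times the maximum in (6). Thus $\epsilon\ge cK^{-\tau}$, which proves (7).

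Let $a_j$ be the length of the $j$-th block of $G^{-1}q$. Call a real number $t$ a *crossing time* if $a_j\rho_j^t=a_l\rho_l^t>0$ for some $j\ne l$. There are at most $n^2$ crossing times.

If $|k-t|<k/2$ for a crossing time $t$, then $2t/3<k<2t$. If this interval contains $m$ elements of $S$, then (7) gives $\zeta^{2t/3}\ge c(2t+1)^{-\tau}$, so $t\le C$. In either case the interval contains at most $C$ elements of $S$. Discard these elements for every crossing time.

For a remaining $k\in S$, let $j$ be the *dominant* block, the one that maximizes $a_j\rho_j^k$. By (T1), and because $|k-t|\ge k/2$ for all crossing times,

$$B^kq=a_j\rho_j^k\bigl(\xi_k+O(e^{-ck})\bigr).$$

For a real block, $\xi_k$ is plus or minus a column of $G$. For a plane block, $\xi_k=e_j(\psi_j+k\theta_j)$, where $\psi_j$ depends only on $q$. It follows that $|P(\xi_k)|\le Ce^{-ck}$.

If the block is real or $Z_j$ is empty, (T2) gives $k\le C$. This proves the last assertion of the lemma. Otherwise $|P(e_j(\psi))|\ge c\operatorname{dist}(\psi,Z_j)^d$, since the zeros of a binary form of degree $d$ have multiplicity at most $d$. Hence

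$$\operatorname{dist}(\psi_j+k\theta_j,Z_j)\le Ce^{-ck}.\tag{8}$$

If two remaining elements $k<\tilde k$ have the same dominant block, (8) and (T3) give $(\tilde k-k)^{-2}\le Ce^{-ck}$. So there is $\beta\in(0,1]$ such that $\tilde k\ge e^{\beta k}$ whenever $k>C$. After increasing $C$ we have $\beta\tilde k/2\ge e^{\beta k/2}$, and therefore

$$\log^*(\beta\tilde k/2)\ge\log^*(\beta k/2)+1.$$

The dominant block changes at most $n-1$ times as $k$ increases, and $\log^*(\beta k/2)$ is nondecreasing with values in $[0,\log^*N]$. Thus at most $\log^*N+n$ remaining elements exceed $C$. The lemma is proved.

**Lemma 3.** *Let $A'$ and $(A')^{-1}$ be typical, let condition 4 hold, and fix $\kappa>0$. If $|p|_*\ge\delta L$, then*

$$\operatorname{dist}(M_i'p,\{P=0\})\le\kappa\varepsilon_i\tag{9}$$

*holds for at most $\log^*N+C\log(2/\delta)$ indices $i$. For a real spectrum the first term may be omitted.*

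**Proof.** Put $q_i=M_i'p$. Since $A$ is diagonalizable over $\mathbb C$, we have $\|A^k\|\le C\rho^k$.

If $\rho<1$, let $\rho_0$ be the least modulus of an eigenvalue that exceeds $\rho^{1+\alpha}$. Then

$$\varepsilon_i\le CL\rho^{(1+\alpha)i},\qquad |q_i|\ge c|\Pi q_i|\ge c\delta L\rho_0^i.$$

If $\rho>1$, then $(A')^Np=(A')^{i+1}q_i$, and so

$$\varepsilon_i\le CL\rho^{(1+\alpha)(N-i)},\qquad |q_i|\ge c\delta L\rho^{(1+\alpha)N-i}.$$

In both cases $\varepsilon_i\le C\delta^{-1}\zeta^i|q_i|$, with $\zeta=\rho^{1+\alpha}/\rho_0$ or $\zeta=\rho^{-\alpha}$ respectively. Also $q_i=B^iq_0$, with $B=A'$ or $B=(A')^{-1}$.

By homogeneity, $|P(q)|\le C|q|^{d-1}\operatorname{dist}(q,\{P=0\})$. Thus (9) implies $|P(q_i)|\le\zeta^{i-i_0}|q_i|^d$ for a suitable integer $0\le i_0\le C\log(2/\delta)$. Discard the indices $i<i_0$ and apply Lemma 2 to $B^{i_0}q_0$. The lemma is proved.

By Lemma 1, the hypothesis on $A$ in Lemma 3 holds almost everywhere. Since $\Sigma\subset\{P=0\}$, Lemma 3 with $\kappa=2$ gives $|E(-\nabla F(x))|\le\nu$ at every $\delta$-regular $x$. Theorem 2 therefore follows from Theorem 1, which we now prove.

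**Necessity (part (a)).** Let $v$ be optimal, $x=x(v)$ and $p=-\nabla F(x)$. Fix $i\notin E(p)$. Let $\bar w$ minimize

$$f(w)=F(x+M_i(w-v_i))$$

over $\operatorname{conv}V$, and put $\bar q=-\nabla f(\bar w)$. Then $|\bar q-M_i'p|\le\|M_i\|\omega(T_i)$, so $\bar q\notin\Sigma$.

By the first-order condition, $\bar w$ maximizes $(\bar q,\cdot)$ on $\operatorname{conv}V$. Hence $\bar w\in\operatorname{conv}(V(\bar q))=V(\bar q)\subset V$. Optimality of $v$ now gives $f(v_i)\le f(\bar w)$, so $v_i$ also minimizes $f$ on $\operatorname{conv}V$. The first-order condition at $v_i$ is $v_i\in V(M_i'p)$, as required.

**Sufficiency and the criterion (part (b)).** Since $F$ and the sets $W_i$ are convex, the extremals of a scheme $W$ are exactly the minimizers of $F(x(\cdot))$ on $W$.

Suppose two schemes have the same factors at all indices $j<i$. Let $w,\tilde w$ be extremals of them, with terminal states $x,\tilde x$ and gradients $g=\nabla F(x)$, $\tilde g=\nabla F(\tilde x)$. We claim that

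$$|\tilde g-g|\le2\omega(T_i).\tag{10}$$

For $j<i$, the two maximum conditions give $(\tilde g-g,M_j(\tilde w_j-w_j))\le0$. Hence

$$(\tilde g-g,\tilde x-x)\le T_i|\tilde g-g|.$$

We may assume $\tilde g\ne g$. Put $e=(\tilde g-g)/|\tilde g-g|$. For $t>0$,

$$F(x)+(g,\tilde x-te-x)\le F(\tilde x-te)\le F(\tilde x)-t(\tilde g,e)+t\omega(t).$$

Adding the same inequality with the two points interchanged, we obtain

$$2t\bigl(|\tilde g-g|-\omega(t)\bigr)\le(\tilde g-g,\tilde x-x)\le T_i|\tilde g-g|.$$

For $t>T_i$ this gives $|\tilde g-g|\le2\omega(t)$, and (10) follows as $t\downarrow T_i$. The case $i=N$, where $T_N=0$, shows that all extremals of a scheme have the same terminal adjoint vector. Denote it by $p(W)$.

We now construct $\mathcal W$. Let $\mathcal W_0$ consist of the scheme with no marked steps. For $i=0,\dots,N-1$, form $\mathcal W_{i+1}$ by treating each $W\in\mathcal W_i$ as follows. If $\operatorname{dist}(M_i'p(W),\Sigma)>\varepsilon_i$, keep $W$. Otherwise replace it by all schemes obtained by marking step $i$ with one of the pieces. Put $\mathcal W=\mathcal W_N$. At every stage, each admissible control belongs to at least one scheme.

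Let $W\in\mathcal W$, and let $W^{(i)}\in\mathcal W_i$ be its ancestor. By (10),

$$|M_i'p(W)-M_i'p(W^{(i)})|\le\varepsilon_i .$$

So a marked step of $W$ belongs to $E(p(W))$, while at an unmarked step $M_i'p(W)\notin\Sigma$. In the latter case all maximizers of $(M_i'p(W),\cdot)$ on $\operatorname{conv}V$ lie in $V$. Thus every extremal of $W$ is admissible, and $J(W)\ge J^0$, where $J^0$ is the optimal value in Problem 1.

An optimal control belongs to some $W\in\mathcal W$. For this scheme $J(W)=J^0$, so its value is least and the control is one of its extremals. Conversely, an extremal of a scheme of least value is admissible and has cost $J^0$.

Finally, $p(W)\in-\nabla F(R_N)$ for $W\in\mathcal W$. Under the assumption on $E$ in part (b), every path in the construction therefore branches at most $\nu$ times. With $r$ pieces this leaves at most $r^\nu$ schemes. Theorems 1 and 2 are proved.

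**Remark.** There is also a version for explicitly given matrices. Suppose that $A$ has algebraic entries, that $A'$ satisfies (T1) and (T2), and that all $\theta_j/\pi$ are irrational. Then Theorem 2 holds with $\nu=C(\log^*N+\log(2/\delta))$.

Indeed, Baker's theorem ⁽¹²⁾ gives $|\eta^l-1|\ge cl^{-\tau}$ for all $l\ge1$ whenever $\eta$ is algebraic, has modulus 1 and is not a root of unity. Hence $\operatorname{dist}(l\theta_j,\pi\mathbb Z)\ge cl^{-\tau}$. In the proof of Lemma 2, let $t(k)\le k$ be the distance from $k$ to the set consisting of 0 and the crossing times. For every $k\in S$ we have $|P(\xi_k)|\le Ce^{-ct(k)}$.

Divide $[0,N]$ into at most $C$ intervals on which the dominant block is fixed and $t(k)$ is linear with slope $\pm1$. If the block is real or $Z_j$ is empty, the interval contains at most $C$ elements of $S$. Otherwise (8) holds with $t(k)$ in the exponent. Group the elements by the nearest point of $Z_j$ modulo $\pi$. Two elements of one group with $C<t(k)<t(\tilde k)$ satisfy $t(\tilde k)\ge|\tilde k-k|\ge e^{\beta t(k)}$. Each group thus has at most $\log^*N+C$ elements, and the rest of the proof is unchanged.

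We next show that the term $\log^*N$ in (5) and the threshold $\rho^{1+\alpha}$ in the definition of $\Pi$ are both exact. The examples use the convex costs

$$F(x)=\frac{|x-x^0|^{1+\alpha}}{1+\alpha}-(p,x).\tag{11}$$

They satisfy condition 4 with $L$ depending only on $\alpha$, and $-\nabla F(x^0)=p$. For $\alpha=1$, such a cost is half the squared distance to a target, up to an additive constant.

**Theorem 3.** *Let $V$ be finite with at least two points. For almost every $A$ and every $\alpha\in(0,1]$ there are $c,C>0$ such that the following hold for all $N$ and $x(0)$.*

*(a) If the eigenvalues of largest modulus are nonreal, there is a cost (11) for which all points of $R_N$ are 1-regular and some optimal control violates (4) at no fewer than $\log^*N-C$ steps.*

*(b) If $\rho<1$ and some eigenvalue has modulus at most $\rho^{1+\alpha}$, there is a cost (11) for which some optimal control has $|p(N)|\ge c$ and violates (4) at no fewer than $(N-1)/2$ steps.*

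*In both parts the adjoint vector is given by (3).*

**Proof.** Let $A'$ be typical for the polynomial (2), and let $Y_1$ be the block of modulus $\rho$. Put $s=1$, $\gamma=\rho$ if $\rho<1$, and $s=\rho^{N-1}$, $\gamma=1/\rho$ if $\rho>1$. Then $\|M_i\|\le Cs\gamma^i$. By (T2), no difference of distinct points of $V$ is orthogonal to $Y_1$, so $|M_i(v-w)|\ge cs\gamma^i$ for such points.

Consequently there is an integer $\ell\ge1$, independent of $N$, with the following property. If two admissible controls $v,w$ differ at $i$ and at no other index $j\le i+\ell$, then

$$|x(w)-x(v)|\ge cs\gamma^i.\tag{12}$$

When $Y_1$ is a plane, write $e=e_1$ and $Z=Z_1$. For distinct $v,w\in V$, the function $(e(\psi),v-w)$ is a nonzero sinusoid whose zeros lie in $Z$. Hence

$$|(e(\psi),v-w)|\ge c\operatorname{dist}(\psi,Z).\tag{13}$$

(a) Put $\vartheta=\theta_1$ if $\rho<1$ and $\vartheta=-\theta_1$ if $\rho>1$. There is $z\in Z$ such that $V(e(z))$ contains two distinct points $v^+,v^-$. Otherwise the maximizer would be locally constant in $\psi$, hence constant, which is impossible since $e(\psi+\pi)=-e(\psi)$.

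Any arc of length $h\le1$ in $\mathbb R/2\pi\mathbb Z$ contains $i\vartheta$ for some $i$ among any $Ch^{-3}$ consecutive integers. To see this, use the pigeonhole principle to find $1\le l\le C/h$ with $l\vartheta$ within $h/2$ of $2\pi\mathbb Z$. By (T3) this distance is at least $ch^2$. The multiples of $l\vartheta$ therefore go round the circle in at most $Ch^{-2}$ moves, each shorter than the arc.

Starting with a large $i_1$, we can thus choose integers with $2i_l\le i_{l+1}\le e^{Ci_l}$ such that the closed arcs of radius $\gamma^{3i_l}$ about $z-i_l\vartheta$ are nested: place each new center in the middle half of the preceding arc. Let $\psi$ be a common point of these arcs. By (T3), at most one $i_l$ has $\psi+i_l\vartheta\in Z$. Remove it, and call the remaining set of indices $I$.

For large $i_1$, the numbers $y_l=2Ci_l$ satisfy $y_{l+1}\le e^{y_l}$. Hence $I$ has at least $\log^*N-C$ elements below $N$.

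Put $q_i=e(\psi+i\vartheta)$. For $i\notin I$ choose $v_i\in V(q_i)$. For $i\in I$ let $v_i$ be whichever of $v^+,v^-$ gives the strictly smaller value of $(q_i,\cdot)$. Then

$$0<\max_{w\in V}(q_i,w-v_i)\le C\gamma^{3i}\qquad(i\in I).\tag{14}$$

There is a vector $\xi=e(\tilde\psi)$ with $M_i'\xi=s\gamma^iq_i$ for all $i$. In (11) take $x^0=x(v)$ and $p=Qs^\alpha\xi$. On $R_N$ we have $|\nabla F+p|\le Cs^\alpha$, so $|\nabla F|_*\ge cQ-C$. Fix $Q$, independently of $N$ and $i_1$, so that all points of $R_N$ are 1-regular.

By (14), condition (4) fails at every $i\in I$ below $N$. It remains to prove that $v$ is optimal. For an admissible $w$, put $\Delta=x(w)-x^0$. Then

$$\frac{F(x(w))-F(x^0)}{s^{1+\alpha}}=\frac{|\Delta/s|^{1+\alpha}}{1+\alpha}+Q\sum_j\gamma^j(q_j,v_j-w_j).\tag{15}$$

The terms with $j\notin I$ are nonnegative, so we may assume that $w$ differs from $v$ somewhere in $I$. Let $i$ be the first such index. By (14), the terms with $j\in I$ sum to at least $-C\gamma^{4i}$.

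If the controls differ at no other index $j\le i+\ell$, then by (12) the first term on the right of (15) is at least $c\gamma^{2i}$. Suppose instead that they differ at such an index $j$. For $i_1>\ell$ we have $j\notin I$ and $|j-i|\le i$. By (T3),

$$\operatorname{dist}(\psi+j\vartheta,Z)\ge ci^{-2}-\gamma^{3i}.$$

For large $i_1$, (13) then shows that the $j$-th term of (15) is at least $c\gamma^{i}i^{-2}$.

The constants in these estimates do not depend on $i_1$. For sufficiently large $i_1$, (15) is therefore positive in both cases. This proves (a).

(b) Fix a nonzero $\xi\in Y_1$, choose $v_i\in V(M_i'\xi)$ for all $i$, and put $x^0=x(v)$. Let an admissible $w$ first differ from $v$ at $i$, and put $\Delta=x(w)-x^0$. We claim that $|\Delta|\ge c\rho^i$.

By (12), we may assume that the controls also differ at some $j\in(i,i+\ell]$. All terms in

$$-(\xi,\Delta)=\sum_l(M_l'\xi,v_l-w_l)$$

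are nonnegative. At least one of the terms with indices $i,j$ is at least $c\rho^i$. This follows from (T2) if $Y_1$ is a line, and from (T3) and (13) if it is a plane. The claim follows.

Take $p\neq0$ in a block subspace whose modulus is at most $\rho^{1+\alpha}$. Then

$$|(p,\Delta)|\le C|p|\rho^{(1+\alpha)i}\le C|p|\,|\Delta|^{1+\alpha}.$$

For a small fixed $|p|$, the control $v$ is therefore optimal for (11) with both $p$ and $-p$. By (T2) and (T3), the function $(M_i'p,\cdot)$ is constant on $V$ for at most one $i$. At every other step, (4) fails for at least one of the two signs. One sign thus gives at least $(N-1)/2$ failures. The theorem is proved.

Part (a) also shows that the number of marked steps in Theorem 2(b) is exact up to an additive constant, because an admissible extremal satisfies (4) at every unmarked step.

The words "almost every" cannot be removed from Theorem 2. Let $A$ be half the identity in the plane, and let $V=\{(1,0),(-1,0)\}$. Take $v_i=(-1,0)$ for all $i$, $x^0=x(v)$ and $p=(\epsilon,L)$. For small $\epsilon>0$, depending on $N$, this control is optimal for (11) and $x^0$ is 1-regular, yet (4) fails at every step. Matrices with $\rho=1$ are also outside the scope of Theorem 2.

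For finite $V$, the same estimates give an exact algorithm that needs neither convexity of $F$ nor the solution of convex subproblems. Start with a list containing one admissible control. At stage $i=0,\dots,N-1$, compute $q=-M_i'\nabla F(x(w))$ for each $w$ in the list. Replace $w$ by all controls obtained by setting $w_i$ equal to a point $v\in V$ with

$$(q,v)\ge\max_{\tilde v\in V}(q,\tilde v)-D\varepsilon_i/2.\tag{16}$$

After the last stage, select the controls of least cost in the list.

**Theorem 4.** *Let $V$ consist of $r\ge2$ points. The algorithm returns exactly the optimal controls. For almost every $A$, if condition 4 holds and all points of $R_N$ are $\delta$-regular, it uses at most $Nr^\nu$ evaluations of $\nabla F$ and $r^\nu$ evaluations of $F$, with $\nu$ of the form (5).*

**Proof.** Let $v^0$ be optimal, and suppose that at stage $i$ the list contains a control $w$ agreeing with $v^0$ before $i$. Take $\tilde v\in V(q)$. The segment from $x(v^0)$ to $x(v^0)+M_i(\tilde v-v_i^0)$ lies within distance $T_i$ of $x(w)$. Therefore

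$$0\le F\bigl(x(v^0)+M_i(\tilde v-v_i^0)\bigr)-F(x(v^0))\le-(q,\tilde v-v_i^0)+D\varepsilon_i/2 .$$

So $v_i^0$ satisfies (16). By induction, $v^0$ belongs to the final list.

Now let $\tilde w$ be in the final list and put $p=-\nabla F(x(\tilde w))$. Suppose that its ancestor at stage $i$ had more than one successor. Then $|(q,v-\tilde v)|\le D\varepsilon_i/2$ for two distinct points of $V$, and $|M_i'p-q|\le\varepsilon_i/2$. Thus (9) holds for the polynomial (2), with $\kappa$ depending only on $V$. By Lemma 3 this happens at no more than $\nu$ stages. Every control in a list has between 1 and $r$ successors, so no list has more than $r^\nu$ members. The theorem is proved.

Thus, under the hypotheses of Theorem 4 and for fixed $A$, $V$, $\alpha$ and $\delta$, the $r^N$ admissible controls are reduced in a single pass to $O(r^{\log^*N})$ candidates, which include every optimal control.
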